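# Universal error bounds for merit functions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The merit function of a solvable linear vector optimization problem is known to have a global error bound when the feasible set is a polyhedron. We determine all closed convex sets in a Banach space that share this property. Sets of dimension two modulo lines are exceptional and are classified separately. On any other set, all solvable bicriteria problems have error bounds if and only if the barrier cone is closed and its members have weak sharp minima. This already gives error bounds for all compact objective maps and, if the set has nonempty relative interior, forces it to be a generalized polyhedron. Error bounds for all objective maps and all solid cones are characterized by a compact version of sharpness. One, two and infinitely many objectives define three different classes of sets, and even the smallest contains infinite dimensional compact sets.

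**Keywords** Weakly efficient solution · Merit function · Error bound · Weak sharp minima · Polyhedron

**Mathematics Subject Classification** 90C29 · 90C31 · 90C48 · 52A07

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, $F:X\to Y$ a continuous linear map, $A\subset X$ a nonempty closed convex set, and $C\ne Y$ a closed convex cone in $Y$ with nonempty interior. This paper concerns the problem

$$\min{}_C\ F(x)\quad\text{s.t. } x\in A \tag{1.1}$$

and its set $E_w:=\{x\in A: F(x)\notin F(A)+\operatorname{int}C\}$ of weakly efficient solutions. The problem is *solvable* if $E_w\neq\emptyset$. Liu, Ng and Yang [13] introduced the merit function

$$\theta(x):=\sup_{a\in A}\ \inf_{y^*\in C^+,\ \|y^*\|=1}\langle y^*,F(x)-F(a)\rangle ,$$

where $C^+$ is the positive dual cone. On $A$ it is nonnegative and vanishes exactly on $E_w$. A solvable problem is said to *have an error bound* if, for some $\tau>0$,

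$$d(x,E_w)\le\tau\,\theta(x)\quad\forall x\in A. \tag{1.2}$$

For a single objective this is the weak sharp minimum property of Burke and Ferris [4], and on polyhedra it follows from Hoffman's theorem [9]. Deng and Yang [5] proved (1.2) for multicriteria linear programs in $\mathbb R^n$, and Zheng and Yang [18] treated piecewise linear problems in normed spaces. By [13, Corollary 5], every solvable problem (1.1) on a polyhedron has an error bound, whatever $Y$, $F$ and $C$ may be. Recently Han [8] gave many equivalent forms of (1.2) for a fixed problem.

We ask how much of polyhedrality is needed in the theorem of [13]. *On which sets $A$ does every solvable problem have an error bound, and how many objectives does it take to detect a failure?* We know of no earlier answer, even in $\mathbb R^3$. The closest geometric results are Klee's characterizations of polyhedra by projections [11] and the theory of polyhedral and quasi-polyhedral Banach spaces [1, 7, 12].

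The answer depends on the dimension of $A$ modulo the lines it contains. Suppose first that this dimension is not two.

- Error bounds for all solvable bicriteria problems imply error bounds for all solvable problems with $F$ compact. They hold exactly when the barrier cone of $A$ is closed and its members have weak sharp minima (Theorem 1).
- Error bounds for all solvable problems hold exactly when, in addition, each of these minima is sharp along a compact set of directions (Theorem 2).
- If $A$ has nonempty relative interior, as it does in $\mathbb R^n$, both properties are equivalent to $A$ being a generalized polyhedron (Theorem 3).

In the remaining dimension, the sets in question are, modulo lines, the locally finite polygons, which may have infinitely many sides (Theorem 4). Examples show that one objective does not suffice, even in $\mathbb R^3$, and that finitely many do not suffice in $\ell_2$. They also show that the theorem of [13] extends to some sets that are not polyhedral.

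## 2 Notations and preliminary results

Let $B_X$ be the closed unit ball of $X$. For a nonempty convex set $D\subset X$, not necessarily closed, and $f\in X^*$, put

$$\tilde f(x):=f(x)-\inf_D f,\qquad D(f):=\{x\in D:\tilde f(x)=0\},\qquad b(D):=\{f\in X^*:\inf_Df>-\infty\}.$$

The set to which $\tilde f$ refers will be clear from the context. We call $b(D)$ the *barrier cone*, and we say that $f$ is *attained* on $D$ if $D(f)\ne\emptyset$. For $K\subset X^*$ let

$$E_K(D):=\bigcup_{f\in K}D(f),\qquad \theta_K(x):=\inf_{f\in K}\tilde f(x).$$

The pair $(D,K)$ *has an error bound* if $E_K(D)=\emptyset$ or, for some $\tau>0$,

$$d(x,E_K(D))\le\tau\,\theta_K(x)\quad\forall x\in D. \tag{2.1}$$

Applying continuity to each $f\in K$ separately, we see that (2.1) extends to all $x\in\operatorname{cl}D$.

The following lemma is essentially known (cf. [13, Theorem 1] and [8]).

**Lemma 1** *Let $e\in\operatorname{int}C$, $\Lambda:=\{y^*\in C^+:\langle y^*,e\rangle=1\}$ and $K:=F^*(\Lambda)$. Then $K$ is weak\* compact and convex, and $E_w=E_K(A)$. A solvable problem (1.1) has an error bound if and only if $(A,K)$ has one.*

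*Proof* Take $\delta>0$ with $e+\delta B_Y\subset C$. Then $\delta\le\langle y^*,e\rangle\le\|e\|$ for all unit vectors $y^*\in C^+$. Hence $\Lambda$, and with it $K$, is weak\* compact and convex. For $x\in A$, the minimax theorem (cf. [17]) gives

$$\sup_{a\in A}\min_{f\in K}f(x-a)=\min_{f\in K}\tilde f(x)=\theta_K(x).$$

The left side is zero exactly when $x\in E_w$, so $E_w=E_K(A)$. In this supremum and in the one defining $\theta$, only points $a$ with $F(x-a)\in C$ matter. Therefore $\delta\theta_K\le\theta\le\|e\|\theta_K$ on $A$. □

If $F$ is compact, then $K$ is norm compact. If $Y$ is $\mathbb R^m$ or $\ell_\infty$ with its positive cone, $e=(1,1,\dots)$ and $F=(f_k)$, then $K$ is the weak\* closed convex hull of the $f_k$.

For $m=1,2,\infty$, we say that $A$ has property $(\mathrm{EB}_m)$ if every solvable problem with $Y=\mathbb R,\ \mathbb R^2,\ \ell_\infty$, respectively, ordered by the positive cone, has an error bound. Repeating objectives shows that $(\mathrm{EB}_\infty)\Rightarrow(\mathrm{EB}_2)\Rightarrow(\mathrm{EB}_1)$. Property $(\mathrm{EB}_2)$ says that $(A,K)$ has an error bound for every segment $K$, possibly degenerate. We use this as the definition for nonclosed convex sets. It is inherited by images under continuous linear maps $T$, because $E_K(T(A))=T(E_{T^*K}(A))$ and $\theta_K\circ T=\theta_{T^*K}$.

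A functional $f$ is *sharp* on $A$ if it is attained and there is a bounded set $S\subset X$ such that

$$x\in A(f)+\tilde f(x)S\quad\forall x\in A. \tag{2.2}$$

Equivalently, $f$ is attained and $d(\cdot,A(f))\le\tau\tilde f$ on $A$ for some $\tau$. We call $f$ *compactly sharp* if $S$ can be chosen norm compact. Thus $(\mathrm{EB}_1)$ says that every attained functional is sharp.

Fix $a_0\in A$. Let $M$ be the closed linear hull of $A-A$, let $L$ be the lineality space of $A$, and let $\pi:M\to X_0:=M/L$ be the quotient map. Put

$$A_0:=\pi(A-a_0),\qquad \operatorname{edim}A:=\dim X_0.$$

The closed convex set $A_0$ is *reduced*: it contains $0$, contains no line, and spans a dense subspace of $X_0$. A *generalized polyhedron* [3] is the intersection of a closed affine subspace with finitely many closed half-spaces. So $A$ is a generalized polyhedron exactly when $\operatorname{edim}A<\infty$ and $A_0$ is a polyhedron. As in [13], $ri(A)\neq\emptyset$ means that the affine hull of $A$ is closed and $A$ has interior points relative to it.

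**Lemma 2** *Each property $(\mathrm{EB}_m)$ passes from $A$ to $A_0$. Each of the following properties passes from $A_0$ to $A$:*

(i) *the barrier cone is weak\* closed;*

(ii) *all members of the barrier cone are sharp (respectively, compactly sharp);*

(iii) *all continuous linear images in finite dimensional spaces are polyhedra;*

(iv) *there is an error bound for every weak\* compact convex $K$.*

*Proof* We have $f\in b(A)$ if and only if $f|_M=f_0\circ\pi$ for some $f_0\in b(A_0)$. In that case

$$\tilde f(x)=\tilde f_0(\pi(x-a_0)),\qquad A(f)=a_0+\pi^{-1}(A_0(f_0)).$$

Moreover, $d(x,a_0+\pi^{-1}(D))=d(\pi(x-a_0),D)$ for $x\in A$ and $D\subset X_0$.

Restriction to $M$ is weak\* continuous, and $\pi^*$ is a weak\* homeomorphism onto the annihilator of $L$. The first assertion follows by extending each objective from $M$ to $X$ with the same norm. The same observations give (i), (ii) and (iv), since every compact subset of $X_0$ lies in the image of a compact subset of $M$. For (iii), note that $T(A-a_0)$ is the preimage of a linear image of $A_0$ under the quotient map by $T(L)$. □

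We shall use the following classical results.

**(R1)** [9] If $P\subset\mathbb R^n$ is a polyhedron, then $b(P)$ is a polyhedral cone and its members are sharp on $P$.

**(R2)** [2] A nonempty closed convex set $A$ in a Banach space is the intersection of the sets $\{f\ge\inf_Af\}$ with $f$ attained on $A$.

**(R3)** [10] A bounded closed convex set in a Banach space is weakly compact if every continuous linear functional is attained on it.

**(R4)** (cf. [6]) If $X$ is the closed linear hull of a weakly compact set, then bounded weak\* sequentially closed subsets of $X^*$ are weak\* closed.

**(R5)** (Banach–Dieudonné, cf. [6]) Suppose that $0\in U\subset X^*$ and that $U$ meets every closed ball in a relatively weak\* open set. Then $U\supset\{z:\sup_S|z|\le1\}$ for some compact convex symmetric set $S\subset X$.

**(R6)** [16] Let $(\phi^n)$ be a uniformly bounded sequence of real functions on a set $\Omega$. If every countable convex combination of the $\phi^n$ attains its infimum on $\Omega$, then
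$$\inf_\Omega\liminf_n\phi^n\le\sup\Big\{\inf_\Omega\phi:\phi\in\operatorname{co}\{\phi^n:n\ge1\}\Big\}.$$

**(R7)** [12] If every finite dimensional subspace of a dual Banach space $X^*$ has a polytope as its unit ball, then $\dim X<\infty$.

## 3 Sharp functionals

We begin with a form of the exact perturbation property of sharp minima (cf. [4, 14]).

**Lemma 3** *Let $f$ be sharp on $A$, with $S$ as in (2.2), and let $V_f:=\{g\in X^*:\sup_S|g-f|\le\frac12\}$.*

(i) *If $g\in V_f$, then $\tilde g\ge\frac12\tilde f$ on $A$. In particular $A(g)\subset A(f)$.*

(ii) *If $z\in X^*$ is bounded below on $A(f)$, then for all small $\delta>0$ we have $f+\delta z\in b(A)$, and $A(f+\delta z)$ is the set of minimizers of $z$ on $A(f)$.*

*Proof* Write $x\in A$ as $x=p+\tilde f(x)s$ with $p\in A(f)$ and $s\in S$. For $g\in V_f$,

$$g(x)-g(p)=\tilde f(x)+\tilde f(x)(g-f)(s)\ge\tfrac12\tilde f(x).$$

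This gives (i). Taking $g=f+\delta z$ gives (ii). □

**Proposition 1** *Let $K\subset X^*$ be bounded and let $K_0:=K\cap b(A)$. Then $(A,K)$ has an error bound in each of the following cases:*

(i) *$K_0$ is norm compact and its members are sharp;*

(ii) *$K_0$ is weak\* compact and its members are compactly sharp.*

*Proof* Assume that $K_0\neq\emptyset$. For $f\in K_0$, the set $V_f$ is a norm neighborhood of $f$. If $S$ is compact, then $V_f\cap K_0$ is a relative weak\* neighborhood of $f$, since on bounded sets weak\* convergence is uniform on $S$. In both cases $K_0\subset V_{f_1}\cup\dots\cup V_{f_r}$ for some $f_i\in K_0$.

Let $\tau$ be a common sharpness constant of the $f_i$. If $g\in K_0\cap V_{f_i}$ and $x\in A$, then

$$d(x,E_K(A))\le d(x,A(f_i))\le\tau\tilde f_i(x)\le2\tau\tilde g(x).$$

For $g\in K\setminus K_0$ we have $\tilde g=+\infty$. Hence (2.1) holds. □

Following Klee [11], we call a closed convex set $P\subset\mathbb R^n$ *boundedly polyhedral* if its intersection with every polytope is a polytope. Each bounded set then meets only finitely many faces of $P$, so $P$ has countably many faces. Each $q\in P$ has a neighborhood such that a functional minimized over $P$ at a point of that neighborhood is also minimized at $q$. If $P$ has only finitely many facets, it is a polyhedron.

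The next lemma is a variant of the compactness argument for quasi-polyhedral sets (cf. [1, 7]).

**Lemma 4** *A closed convex set $P\subset\mathbb R^n$ with nonempty interior and property $(\mathrm{EB}_1)$ is boundedly polyhedral.*

*Proof* Let $Q$ be a polytope containing a point $z\in\operatorname{int}P$. The unit functionals $f$ with $P(f)\cap Q\ne\emptyset$ form a compact set. Cover it by finitely many neighborhoods $V_{f_i}$ of its members. By Lemma 3(i), $Q\cap\operatorname{bd}P\subset\bigcup_iP(f_i)$.

If $y\in Q\setminus P$, the open segment from $z$ to $y$ meets some $P(f_i)$, and so $f_i(y)<\inf_Pf_i$. Thus $P\cap Q=Q\cap\bigcap_i\{f_i\ge\inf_Pf_i\}$. □

## 4 Bicriteria problems in finite dimensions

Linear images of $A$ need not be closed, so we allow nonclosed sets in this section. The norm is Euclidean. Recall from [15] that if a closed convex set $P\subset\mathbb R^n$ contains no line, then $\operatorname{cl}b(P)$ is the positive dual of its recession cone. Moreover $\operatorname{int}b(P)\ne\emptyset$, and the members of $\operatorname{int}b(P)$ have compact sublevel sets on $P$.

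**Proposition 2** *Let $n\ge3$ and let $B\subset\mathbb R^n$ be a convex set with nonempty interior and property $(\mathrm{EB}_2)$. Suppose that $P:=\operatorname{cl}B$ contains no line and that two linearly independent functionals are attained on $B$. Then:*

(i) *if $f$ is attained on $P$ but not on $B$, then $P(f)$ is a single point;*

(ii) *$P$ is a polyhedron.*

*Proof* Let $\mathcal G$ be the set of functionals attained on $B$.

*Step 1.* We show that

$$P=\bigcap_{g\in\mathcal G}\{g\ge\inf_Pg\}. \tag{4.1}$$

Let $x\in\operatorname{bd}P$, say $x\in P(f)$ with $f\ne0$. Choose $g\in\mathcal G$ that is not a multiple of $f$, and let $K:=[f,g]$. Then $\emptyset\ne E_K(B)\subset B\cap\operatorname{bd}P$ and $\theta_K(x)=0$. By (2.1), $x$ is a limit of points $x_k\in B\cap\operatorname{bd}P$.

Now let $y\notin P$, and take for $x$ the boundary point between $y$ and an interior point of $P$. Choose unit functionals $g_k$ with $x_k\in B(g_k)$. Along a subsequence they converge to a unit functional that is minimized over $P$ at $x$, and therefore has a smaller value at $y$ than at $x$. Hence $g_k(y)<g_k(x_k)=\inf_Pg_k$ for some $k$. This proves (4.1).

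*Step 2.* We prove (i) and show that $P$ has $(\mathrm{EB}_1)$. If $f\in\mathcal G$, then $f$ is sharp on $P$ by (2.1) with $K=\{f\}$.

Suppose that $p\in P(f)$ and $f\notin\mathcal G$. Let $g\in\mathcal G$ and $K:=[f,g]$. Each $y\in E_K(B)$ minimizes $(1-\lambda)f+\lambda g$ over $P$ for some $\lambda\in(0,1]$. Since $f(y)\ge f(p)$, it follows that $g(y)\le g(p)$. Consequently

$$g(x-p)\le\|g\|\,d(x,E_K(B))\le\tau\|g\|\,f(x-p)\quad\forall x\in P, \tag{4.2}$$

where $\tau$ depends on $g$.

Let $\xi$ belong to the tangent cone $T_P(p)$, with $f(\xi)=0$. By (4.2), $g(\xi)\le0$ for every $g\in\mathcal G$. By (4.1), $-\xi$ is a recession direction of $P$. In particular $-\xi\in T_P(p)$, and the same argument shows that $\xi$ is a recession direction. As $P$ contains no line, $\xi=0$.

Thus $f$ is positive on the compact set of unit vectors of $T_P(p)$. Hence $P(f)=\{p\}$ and $f$ is sharp on $P$. By Lemma 4, $P$ is boundedly polyhedral.

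*Step 3.* Suppose that (ii) fails. Then there are distinct facets $P(u_k)$ with $\|u_k\|=1$ and $u_k\to u$. The functional $u$ is not attained on $P$: otherwise Lemma 3(i) would put all but finitely many of these facets inside $P(u)$. So $u$ is a boundary point of $\operatorname{cl}b(P)$, and there is a unit recession direction $\xi$ with $u(\xi)=0$.

For a face $G$, let $G^\perp$ be the space of functionals constant on $G$. Choose $w\in\operatorname{int}b(P)$ outside the following countably many proper subspaces:

$$G^\perp\quad(\dim G=1),\qquad\qquad \mathbb Ru+G^\perp\quad(\dim G\ge2).$$

Then $w(\xi)>0$. Put $f_t:=u+tw$. For $t>0$ we have $f_t\in\operatorname{int}b(P)$, and $P(f_t)$ is a vertex or a bounded edge. On any edge, at most one $f_t$ is constant.

The facet $P(u_k)$ has dimension $n-1\ge2$, and $w$ is not constant on it. Hence we can pick $x_k\in P(u_k)$ such that $x_k$ lies on no edge and $w(x_k)$ is not the value of $w$ at any vertex. Since bounded sets meet only finitely many facets, $w(x_k)\to\infty$.

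Let $q_k$ minimize $u$ on the compact slice $\{x\in P:w(x)=w(x_k)\}$. The value $w(x_k)$ is interior to $w(P)$, so there is a Lagrange multiplier $t_k\in\mathbb R$ with $q_k\in P(f_{t_k})$. We have $t_k\ge0$ because $f_{t_k}(\xi)\ge0$, and $t_k\ne0$ because $u$ is not attained. For fixed $t>0$, comparison of the optimality inequalities shows that $t_k\ge t$ implies $w(q_k)\le\max_{P(f_t)}w$. Therefore $t_k\to0$, and we may assume that all $t_k\le1$.

Since $q_k$ is not a vertex, $G_k:=P(f_{t_k})$ is an edge with $q_k$ in its relative interior. Let $\ell_k$ be the line through $0$ parallel to $G_k$.

*Step 4.* Let $K:=[u,u+w]$. By (i), $f_{t_k}\in\mathcal G$, so $E_K(B)\ne\emptyset$. Hence, for some $\tau$,

$$d(x,E_K(P))\le d(x,E_K(B))\le\tau\theta_K(x)\quad\forall x\in P. \tag{4.3}$$

A member of $K$ that is minimized at a point sufficiently near $q_k$ is minimized at $q_k$. It is then constant on $G_k$, and so equals $f_{t_k}$. Thus $E_K(P)$ coincides with $G_k$ near $q_k$. Applying (4.3) to $x=q_k+rv$ with $r>0$ small, we obtain

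$$d(v,\ell_k)\le\tau f_{t_k}(v)\quad\forall v\in P-q_k. \tag{4.4}$$

Taking $v=\xi$ gives $d(\xi,\ell_k)\le\tau t_kw(\xi)\to0$, so $\ell_k\to\mathbb R\xi$.

Next take $v=v_k:=x_k-q_k$, which is nonzero because $x_k$ lies on no edge. We have $w(v_k)=0$ and $u_k(v_k)\le0$, so (4.4) yields

$$d\big(v_k/\|v_k\|,\ell_k\big)\le\tau\,u(v_k)/\|v_k\|\le\tau\|u-u_k\|\to0.$$

Hence $\xi$ or $-\xi$ is a cluster point of $v_k/\|v_k\|$. This contradicts $w(v_k)=0$ and $w(\xi)>0$. □

## 5 Two objectives in Banach spaces

In Lemmas 5 and 6 and Proposition 3 we assume that

$$A\text{ is reduced},\qquad\dim X\ge3,\qquad A\text{ has }(\mathrm{EB}_2). \tag{5.1}$$

**Lemma 5** *Under (5.1) the following assertions hold.*

(i) *$\operatorname{cl}T(A)$ is a polyhedron for every continuous linear map $T:X\to\mathbb R^m$.*

(ii) *If $g,h\in b(A)$ and $h$ is not attained, then there is $c>0$ such that*

$$|g(x)-g(y)|\le c\,\big(\tilde h(x)+\tilde h(y)\big)\quad\forall x,y\in A. \tag{5.2}$$

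*Proof* Since $A$ contains no line, (R2) shows that the attained functionals separate the points of $X$. Choose three linearly independent ones. Let $Z\subset X^*$ be a finite dimensional subspace that contains them, together with the components of $T$ in case (i), or $g$ and $h$ in case (ii).

Let $T'$ be the map whose components form a basis of $Z$. It is surjective, so $T'(A)$ has nonempty interior. Let $\rho$ be the quotient map by the lineality space of $\operatorname{cl}T'(A)$, and put $B:=\rho T'(A)$. Every member of $Z\cap b(A)$ factors through $\rho T'$. Hence $B$ satisfies the assumptions of Proposition 2.

It follows that $P:=\operatorname{cl}B$ and $\operatorname{cl}T'(A)=\rho^{-1}(P)$ are polyhedra. Since $T$ factors through $T'$, (i) holds. In case (ii), the functional induced by $h$ is attained on the polyhedron $P$ but not on $B$. By Proposition 2(i) and (R1), it has a unique minimizer and is sharp. This gives (5.2). □

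**Lemma 6** *Under (5.1) there exist $v\in A$, $w\in b(A)$ and $\tau>0$ such that $\tilde w(v)=0$ and*

$$\|x-v\|\le\tau\tilde w(x)\quad\forall x\in A. \tag{5.3}$$

*Proof* We first show that there is no strictly decreasing sequence of nonempty sets $G_k=A(f_k)$. Suppose that there is one, and choose $y_k\in G_k\setminus G_{k+1}$. Given positive numbers $\eta_k\to0$, choose $\epsilon_j>0$ so small that

$$\epsilon_j\big(\|f_j\|+|\inf_Af_j|\big)\le2^{-j},\qquad \epsilon_j\tilde f_j(y_k)\le2^{-j}\eta_k\quad(k<j).$$

Let $h:=\sum_j\epsilon_jf_j$. The function $\sum_j\epsilon_j\tilde f_j$ differs from $h$ by a constant, is nonnegative on $A$, and is at most $\eta_k$ at $y_k$. Hence it equals $\tilde h$, and

$$A(h)=\bigcap_jG_j,\qquad0<\tilde h(y_k)\le\eta_k.$$

Carry out this construction with $\eta_k=1/k$ and call the resulting functional $g$. Then carry it out with

$$\eta_k=k^{-1}\min\{\tilde g(y_k),\,d(y_k,G_{k+1})\}$$

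and call the result $h$.

If $h$ is attained, it is sharp, and so $d(y_k,G_{k+1})\le d(y_k,A(h))\le c\,\eta_k$ for some $c$ and all $k$. If $h$ is not attained, apply (5.2) to $y_k,y_l$ and let $l\to\infty$. This gives $\tilde g(y_k)\le c\,\eta_k$ for all $k$. Both conclusions are false for $k>c$.

Consequently there is a minimal nonempty set of the form $G=A(w)$, and $w$ is sharp. If some functional were attained on $G$ without being constant there, Lemma 3(ii) would produce a smaller such set. So $G$ is affine by (R2). As it contains no line, $G=\{v\}$. Now (5.3) is the sharpness of $w$. □

With $w$ as in Lemma 6, let $A_R:=\{x\in A:\tilde w(x)\le R\}$ for $R>0$.

**Proposition 3** *Under (5.1) the following assertions hold.*

(i) *Every $f\in b(A)$ is sharp.*

(ii) *$T(A)$ is a polyhedron for every continuous linear map $T:X\to\mathbb R^m$.*

(iii) *Each $A_R$ is weakly compact, and its continuous linear images in $\mathbb R^m$ are polytopes.*

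(iv) *$b(A)$ is weak\* closed.*

*Proof* (i) It suffices to show that each $h\in b(A)$ is attained. Suppose that $h$ is not. By (5.3), $w\in\operatorname{int}b(A)$, so $b(A)-b(A)=X^*$. Hence (5.2) holds for every $g\in X^*$, with $c$ depending on $g$. The uniform boundedness principle gives $c'$ such that

$$\|x-y\|\le c'\big(\tilde h(x)+\tilde h(y)\big)\quad\forall x,y\in A.$$

A minimizing sequence for $h$ is therefore a Cauchy sequence. Its limit lies in $A(h)$, a contradiction.

(ii) Let $p$ be a point of the polyhedron $P:=\operatorname{cl}T(A)$. There is a functional $\lambda$, possibly zero, such that $p$ is in the relative interior of $P(\lambda)$. Since $f:=\lambda\circ T$ is sharp, the convex set $T(A(f))$ is dense in $P(\lambda)$. It therefore contains the relative interior of $P(\lambda)$, and so $p\in T(A)$.

(iii) By (5.3), $A_R$ is bounded. Applying (ii) to the map $(T,w)$ shows that $T(A_R)$ is a polytope. In particular every functional is attained on $A_R$, and (R3) applies.

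(iv) Let $f\notin b(A)$. It suffices to find a recession direction $\xi$ of $A$ with $f(\xi)<0$, for then $b(A)$ is the positive dual of the recession cone.

By (ii) and (R1), $b(A)$ has closed intersection with the span of $f$ and $w$. So $f+tw\notin b(A)$ for some $t>0$. Choose $x_k\in A$ with $(f+tw)(x_k)\to-\infty$. By (5.3), $\tilde w(x_k)\to\infty$. Put $\xi_k:=(x_k-v)/\tilde w(x_k)$.

For each $R>0$ we have $v+R\xi_k\in A_R$ for all large $k$. By (iii), $(\xi_k)$ has a weak cluster point $\xi$, and $\xi$ is a recession direction. Finally, $w(\xi)=1$ and $(f+tw)(\xi)\le0$, so $f(\xi)<0$. □

We now drop the assumptions (5.1).

**Theorem 1** *Suppose that $\operatorname{edim}A\ne2$. Then the following statements are equivalent:*

(i) *$A$ has $(\mathrm{EB}_2)$.*

(ii) *Every solvable problem (1.1) on $A$ with $F$ compact has an error bound. This includes all problems with $\dim Y<\infty$.*

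(iii) *$b(A)$ is norm closed and each of its members is sharp.*

(iv) *$A$ has $(\mathrm{EB}_1)$ and all its continuous linear images in finite dimensional spaces are polyhedra.*

*If they hold, then $b(A)$ is weak\* closed.*

*Proof* Assume (i). If $\operatorname{edim}A\le1$, then $A_0$ is a polyhedron and (R1) applies to it. Otherwise $A_0$ satisfies (5.1), and Proposition 3 applies. In both cases Lemma 2 gives (iii), (iv) and the last assertion.

The implication (iii)⇒(ii) follows from Lemma 1 and Proposition 1(i), and (ii)⇒(i) is trivial.

Finally, assume (iv) and let $K=[f_1,f_2]$. Since $(f_1,f_2)(A)$ is a polyhedron, $K\cap b(A)$ is compact and its members are attained. They are sharp by $(\mathrm{EB}_1)$, so Proposition 1(i) gives (i). □

## 6 Infinitely many objectives

For $f\in b(A)$ let

$$U(f):=\{g\in X^*:A(g)\subset A(f)\}.$$

This set contains all functionals that are not attained. If $f$ is sharp, $U(f)$ is a norm neighborhood of $f$ by Lemma 3(i). The next lemma shows what infinitely many objectives add to this.

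**Lemma 7** *Suppose that $A$ has $(\mathrm{EB}_\infty)$ and that $f$ is attained on $A$. Then no sequence in $X^*\setminus U(f)$ converges weak\* to $f$.*

*Proof* Suppose that $z_k\to0$ weak\* and $f+z_k\notin U(f)$ for all $k$. Put

$$D:=\Big\{\lambda\in\ell_1:\lambda\ge0,\ f+\sum_k\lambda_kz_k\notin U(f)\Big\}.$$

This set contains the unit vectors $e_k$. Since $(z_k)$ is bounded and $f$ is sharp, there is $c>0$ such that $\|\lambda\|_1\ge c$ on $D$.

Define $\phi^n\in\ell_\infty$ by $\phi^n_k:=1+1/c$ for $k\le n$ and $\phi_k^n:=1$ for $k>n$. Every countable convex combination $\phi$ of the $\phi^n$ satisfies $\phi_k\ge1$ and $\phi_k\to1$. Hence $\inf_D\langle\phi,\cdot\rangle\le1$, and any minimizer lies in $\Omega:=D\cap B_{\ell_1}$. If all these infima were attained, (R6) would give

$$c+1\le\inf_{\lambda\in\Omega}\,(1+1/c)\|\lambda\|_1=\inf_{\lambda\in\Omega}\lim_n\langle\phi^n,\lambda\rangle\le1,$$

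which is impossible. Fix $\phi$ for which $\mu:=\inf_D\langle\phi,\cdot\rangle\ge c$ is not attained.

Consider the objectives $f_k:=f+(\mu/\phi_k)z_k$. Since $z_k\to0$ weak\*, their weak\* closed convex hull is

$$K=\Big\{f+\sum_k\lambda_kz_k:\lambda\in\ell_1,\ \lambda\ge0,\ \langle\phi,\lambda\rangle\le\mu\Big\}.$$

As $\mu$ is not attained on $D$, we have $f\in K\subset U(f)$. Thus $E_K(A)=A(f)$. Let $\tau$ be a constant in (2.1) for $(A,K)$.

There are arbitrarily small $\epsilon>0$ for which some $\lambda\in D$ satisfies $(1-\epsilon)\langle\phi,\lambda\rangle=\mu$. For such a $\lambda$, let $h:=f+\sum_k\lambda_kz_k$ and choose $x\in A(h)\setminus A(f)$. Then $g:=(1-\epsilon)h+\epsilon f\in K$, and

$$0<d(x,A(f))\le\tau\tilde g(x)\le\tau\big[(1-\epsilon)\tilde h(x)+\epsilon\tilde f(x)\big]\le\tau\epsilon\|f\|\,d(x,A(f)).$$

This is a contradiction for small $\epsilon$. □

**Theorem 2** *Suppose that $\operatorname{edim}A\ne2$. Then the following statements are equivalent:*

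(i) *$A$ has $(\mathrm{EB}_\infty)$.*

(ii) *Every solvable problem (1.1) on $A$ has an error bound.*

(iii) *$b(A)$ is norm closed and each of its members is compactly sharp.*

*Proof* Under (iii), $b(A)$ is weak\* closed by Theorem 1. So (ii) follows from Lemma 1 and Proposition 1(ii). The implication (ii)⇒(i) is trivial.

Assume (i). By Lemma 2 and (R1), we may suppose that $A$ satisfies (5.1) as well as $(\mathrm{EB}_\infty)$. By Proposition 3, $b(A)$ is weak\* closed and its members are sharp. Fix $f\in b(A)$ and put $G:=A(f)$.

We claim that $X^*\setminus U(f)$ is weak\* sequentially closed. Suppose instead that $g_k\notin U(f)$ and $g_k\to g\in U(f)$ weak\*. The $g_k$ belong to $b(A)$, hence so does $g$, and $g$ is attained. From $A(g)\subset G$ we get $U(g)\subset U(f)$. So $g_k\notin U(g)$ for all $k$, contrary to Lemma 7.

The weakly compact set $A_1-v$ of Proposition 3 spans a dense subspace of $X$. By the claim, (R4) and (R5), there is a compact convex symmetric set $S$ such that

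$$\sup_S|z|\le1\ \Longrightarrow\ f+z\in U(f). \tag{6.1}$$

We verify (2.2) for this $S$. Let $x\in A$ with $t:=\tilde f(x)>0$, and suppose that $x$ is not in the closed convex set $G+tS$. By separation there is $z\in X^*$ with

$$z(x)<\inf_Gz-t\sup_S|z|.$$

Multiplying $z$ by a positive number, we can arrange that $\sup_S|z|\le1$ and $z(x)<\inf_Gz-t$. (If $z$ vanishes on $S$, use a large multiple.) Then

$$(f+z)(x)<\inf_G(f+z). \tag{6.2}$$

Let $s$ be the largest number in $[0,1]$ with $f+sz\in b(A)$. It exists because $b(A)$ is closed. The functional $f+sz$ is sharp, and $A(f+sz)\subset G$ by (6.1). Since $z$ is bounded below on $G$, Lemma 3(ii) excludes $s<1$. So $f+z$ attains its minimum over $A$ at a point of $G$. This contradicts (6.2). □

## 7 Polyhedra and planar sets

We can now prove a converse of [13, Corollary 5].

**Theorem 3** *Suppose that $\operatorname{edim}A\ne2$. Then the following statements are equivalent:*

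(i) *$ri(A)\ne\emptyset$ and $A$ has $(\mathrm{EB}_2)$.*

(ii) *$ri(A)\ne\emptyset$ and every solvable problem (1.1) on $A$ has an error bound.*

(iii) *$A$ is a generalized polyhedron.*

*In particular, a closed convex set $A\subset\mathbb R^n$ with $\operatorname{edim}A\neq2$ is a polyhedron if and only if every solvable bicriteria problem on it has an error bound.*

*Proof* If (iii) holds, then $ri(A)\neq\emptyset$, and statement (iii) of Theorem 2 holds by (R1) and Lemma 2. Thus (iii)⇒(ii). Clearly (ii)⇒(i).

Assume (i). The case $\operatorname{edim}A\le1$ is trivial. Passing to $A_0$, we may therefore suppose that (5.1) holds and $\operatorname{int}A\ne\emptyset$. For large $R$, the weakly compact set $W:=A_R-A_R$ has interior points, so it is the unit ball of an equivalent norm on $X$.

By Proposition 3(iii), every finite dimensional continuous linear image of $W$ is a polytope. Hence, in the dual norm, every finite dimensional subspace of $X^*$ has a polytope as its unit ball. By (R7), $\dim X<\infty$. Proposition 3(ii), applied to the identity map, shows that $A$ is a polyhedron. □

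It remains to treat the excluded dimension.

**Theorem 4** *Suppose that $\operatorname{edim}A=2$. Then the following statements are equivalent:*

(i) *$A$ has $(\mathrm{EB}_1)$.*

(ii) *Every solvable problem (1.1) on $A$ has an error bound.*

(iii) *$A_0$ is boundedly polyhedral.*

*Proof* The implication (ii)⇒(i) is trivial, and (i)⇒(iii) follows from Lemmas 2 and 4.

Assume (iii), and regard $P:=A_0$ as a subset of the Euclidean plane. Every nonzero attained $f$ is sharp on $P$. Indeed, at most three edges meet $P(f)$. Their half-planes define a polyhedron $Q\supset P$ with $Q(f)=P(f)$, and (R1) applies to $Q$.

By Lemmas 1 and 2, it suffices to prove (2.1) for a compact convex set $K$ with $E_K(P)\ne\emptyset$. We may assume that $0\notin K$, since otherwise $E_K(P)=P$. Let $\Sigma$ be the compact arc of unit vectors in $\mathbb R_+K$. Let $\mathcal N$ be the set of unit functionals $u\notin\Sigma$ for which $P(u)$ is an edge. We claim that, for some $\gamma\in(0,1]$,

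$$\|u-g\|\ge\gamma\quad\forall u\in\mathcal N,\ g\in\Sigma. \tag{7.1}$$

Otherwise there are distinct $u_k\in\mathcal N$ converging to some $u\in\Sigma$. As in Step 3 of Proposition 2, $u$ is not attained, and $b(P)$ lies in a closed half-plane $H$ bounded by $\mathbb Ru$. Take an attained $g\in\Sigma$. Then $g\ne u$, and $g\ne-u$ because $0\notin K$. So $g\in\operatorname{int}H$. All unit vectors of $H$ near $u$ lie in the cone generated by $u$ and $g$, and hence in $\Sigma$. This contradicts $u_k\notin\Sigma$ and proves (7.1).

Let $g\in\Sigma\cap b(P)$, $x\in P$ and $\epsilon:=\gamma/3$. Let $y$ minimize $g+\epsilon\|\cdot-x\|$ over $P$. Then $\epsilon\|x-y\|\le\tilde g(x)$, and $y\in P(g')$ for some $g'$ with $\|g'-g\|\le\epsilon$. So the arc of unit functionals minimized at $y$ comes within $2\epsilon$ of $g$.

If $y\notin E_K(P)$, this arc misses $\Sigma$. Its endpoints then lie in $\mathcal N$, and one of them is its nearest point to $g$. This contradicts (7.1). Hence $y\in E_K(P)$, and $d(x,E_K(P))\le\epsilon^{-1}\tilde g(x)$. Since $d(0,K)>0$, (2.1) follows. □

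The following examples show that the classes we have obtained are distinct.

**Example 1** Let $\varphi$ be the piecewise linear interpolant of $t^2$ at the integers. Its epigraph is not a polyhedron, but by Theorem 4 every solvable problem on it has an error bound. So Theorems 1–3 fail in essential dimension two.

Now let

$$A:=\{x\in\mathbb R^3:x_3\ge\varphi(x_1)+\varphi(x_2)\}.$$

Each nonzero $f\in b(A)$ has a nonempty compact set of minimizers. Near this set, $A$ coincides with a polyhedron containing $A$, so $f$ is sharp by (R1). Thus $A$ has $(\mathrm{EB}_1)$. By Theorem 3 it does not have $(\mathrm{EB}_2)$. In particular, closedness of $b(A)$ cannot be omitted in Theorem 1(iii).

**Example 2** Let $A=B_{c_0}$. The attained functionals are the finitely supported elements of $\ell_1$, and they are sharp. Since $b(A)=\ell_1$ also contains functionals that are not attained, the bounded set $A$ has $(\mathrm{EB}_1)$ but not $(\mathrm{EB}_2)$.

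**Example 3** Let $0<\alpha_k\le1$, and consider the weakly compact convex set

$$A:=\Big\{\sum_k\lambda_k\alpha_ke_k:\sum_k|\lambda_k|\le1\Big\}\subset\ell_2.$$

Here $b(A)=\ell_2$ and $\operatorname{edim}A=\infty$. Let $f\ne0$. Since $f(\alpha_ke_k)\to0$, only finitely many of the points $\pm\alpha_ke_k$ lie in $A(f)$, and $\tilde f\ge\gamma$ at all the others for some $\gamma>0$.

Every $x\in A$ is a countable convex combination of these points. Hence $x=(1-s)p+sy$ with $p\in A(f)$, $y\in A$, $s\in[0,1]$ and $s\gamma\le\tilde f(x)$. It follows that (2.2) holds with $S=(2/\gamma)A$.

If $\alpha_k=1/k$, then $A$ is compact. By Theorem 2, every solvable problem on $A$ has an error bound, although $A$ is not a generalized polyhedron.

If $\alpha_k=1$, then $A$ is not compact. No $f\ne0$ is compactly sharp, because $A(f)$ is compact and (2.2) would then make $A$ compact. So $A$ has $(\mathrm{EB}_2)$ by Theorem 1, but not $(\mathrm{EB}_\infty)$ by Theorem 2.

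## 8 Conclusion

We have described the closed convex sets on which every solvable problem (1.1) has an error bound. Outside essential dimension two, bicriteria problems decide the question for all compact objective maps. For sets with nonempty relative interior they decide it for all objective maps, and the sets obtained are exactly the generalized polyhedra. Without relative interior the class is larger, and the difference between finitely and infinitely many objectives is the difference between a bounded and a compact set $S$ in (2.2).
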